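\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Lham}{\mathcal{L}_{\mathrm{ham}}}
\newcommand{\LFD}{\mathcal{L}_{\mathrm{FD}}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tg}{T_\gamma}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{Div}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

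\begin{document}

\title{Conditions for entropic and uniform convergence of\\ Langevin dynamics with general kinetic energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Poincar\'e inequalities and growth conditions, Langevin dynamics with a general kinetic energy converges in $L^2$ at a rate of order $\min(\gamma,\gamma^{-1})$, where $\gamma$ is the friction. We give conditions under which the same rate governs much stronger forms of convergence. We consider smooth energies of polynomial growth, with standard bounds on their second derivatives and a virial inequality for the potential. If both marginals of the Gibbs measure satisfy logarithmic Sobolev inequalities and the velocity satisfies a logarithmic nondegeneracy condition, then the semigroup is hypercontractive and the relative entropy decays exponentially. For potentials with bounded Hessian, these conditions are also necessary for hypercontractivity. Under sublinear versions of the conditions, the convergence holds from $L^1$ to $L^\infty$, and is therefore uniform in the initial condition. This applies when both energies are polynomials of degree at least four with positive leading parts, and it is impossible for a quadratic kinetic energy. Our constants depend on the energies and on the dimension, but not on the friction.
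\end{abstract}

%------------------------------------------------------------------
\section{Introduction}

Thermodynamic averages in molecular simulation are integrals against a Boltzmann--Gibbs measure. A common way to compute them is to run a diffusion which preserves this measure. Let $q\in\cD^d$ be the positions, with $\cD=\R$ or $\cD=\R/\mathbb{Z}$, let $p\in\R^d$ be the momenta, and set $\cE=\cD^d\times\R^d$. The Langevin dynamics with Hamiltonian $H(q,p)=V(q)+U(p)$ and friction $\gamma>0$ is
\begin{equation}\label{eq:langevin}
\left\{
\begin{aligned}
dq_t&=\nabla U(p_t)\,dt,\\
dp_t&=-\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\sqrt{2\gamma}\,dW_t,
\end{aligned}
\right.
\end{equation}
with $W$ a Brownian motion in $\R^d$. We have set the inverse temperature $\beta$ to~$1$, which amounts to replacing $(U,V,t)$ by $(\beta U,\beta V,t/\beta)$. After adding constants to the energies, the invariant probability measure is
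\[
\mu=\nu\otimes\kappa,\qquad \nu(dq)=\rme^{-V(q)}\,dq,\qquad \kappa(dp)=\rme^{-U(p)}\,dp .
\]
If the initial law is $f\mu$, we write $(P_tf)\mu$ for the law at time~$t$.

Usually only $\nu$ is of interest, so the kinetic energy $U$ can be chosen freely. For a large class of kinetic energies, Stoltz and Trstanova~\cite{ST18} proved that
\begin{equation}\label{eq:L2intro}
\|P_tf-1\|_{L^2(\mu)}\leq C\rme^{-\lambda t/\Tg}\|f-1\|_{L^2(\mu)},\qquad \Tg=\max(\gamma,\gamma^{-1}),
\end{equation}
with $C,\lambda>0$ independent of~$\gamma$. This estimate needs a square integrable initial density, and the waiting time it provides is at least proportional to the initial energy. It also has the same form whether $U$ is quadratic, quartic, or constant near the origin.

We strengthen the conclusion of~\eqref{eq:L2intro} while keeping the time scale $\Tg$, and find that these three kinetic energies then behave differently. We work under the growth conditions and Poincar\'e inequalities of Assumption~\ref{ass:standing}. In (a) and (b) below, $V$ must also satisfy the virial inequality~\eqref{eq:virial}. Given the other hypotheses, the latter is automatic on the torus and whenever $\nabla^2V$ is bounded below.
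\begin{enumerate}[(a)]
\item Suppose that $\nu$ and $\kappa$ satisfy logarithmic Sobolev inequalities and that the velocity $\nabla U$ satisfies the nondegeneracy condition~\eqref{eq:ND} with $s=1$. Then $P_t$ is hypercontractive, and the relative entropy satisfies
\[
\Ent_\mu(P_tf)\leq \tfrac32\,\rme^{-\lambda t/\Tg}\Ent_\mu(f).
\]
Neither energy has to be convex or to have a Lipschitz gradient, and H\"ormander's bracket condition may fail.
\item Suppose that these conditions hold in a sublinear form, as is typical of superquadratic energies. Then
\[
\|P_tf-1\|_{L^\infty(\mu)}\leq C\rme^{-\lambda t/\Tg}\|f-1\|_{L^1(\mu)},\qquad t\geq\Tg .
\]
The waiting time is thus bounded independently of the initial condition. This covers the quartic double wells with $U=V$ simulated in~\cite{ST18}. It is false for a quadratic kinetic energy, whatever the potential.
\item If $\nabla^2V$ is bounded, the conditions in~(a) are necessary for hypercontractivity. For general $V$, hypercontractivity fails as soon as $U$ is constant on an open set. Moreover, the two logarithmic Sobolev inequalities alone do not imply exponential decay of the entropy, even when both Hessians are bounded.
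\end{enumerate}

The estimate~\eqref{eq:L2intro} was obtained by the method of~\cite{DMS15}. Later work on general kinetic energies has mostly measured convergence in $L^2(\mu)$. See~\cite{BFLS22} for resolvent bounds, \cite{BS23} for explicit rates, \cite{BDZ23,BSWW24} for weak confinement, and~\cite{CGP26} for singular drifts. For the quadratic kinetic energy much more is known. Entropic decay is proved in~\cite{Villani09} for potentials with bounded Hessian, and hypercontractivity is obtained in~\cite{Wang17,HKMR25} under dissipativity conditions. Lu~\cite{Lu26} and Li and Lu~\cite{LL26a,LL26b} recently obtained entropic and hypercontractive estimates with sharp, dimension-free rates for convex potentials, and entropic estimates for some semiconvex ones. For nonlinear velocities, we know of two entropic results. Calogero~\cite{Calogero12} treats the torus without potential, under curvature conditions. Qian, Ren and Wang~\cite{QRW23} treat Lipschitz drifts, by combining a log-Harnack inequality with convergence in Wasserstein distance. Bounds from $L^1(\mu)$ to $L^\infty(\mu)$ are classical for reversible diffusions in superquadratic potentials~\cite{DS84}. The kinetic ultracontractivity estimates of~\cite{CM24} use other weights and do not give uniformity in the initial condition.

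Our proof follows the strategy of Li and Lu~\cite{LL26a}, who deduce hypercontractivity from a space-time entropy inequality applied to the product of a forward and a backward solution. Their proof of that inequality pairs the momentum with an optimal transport map, and uses the fact that momentum and velocity coincide. For general $U$ we treat the two separately. The momentum controls the potential energy, through a virial identity. The velocity prevents the positions from concentrating, through Serre's compensated integrability~\cite{Serre18}. The resulting inequality has an additive defect, which we remove with~\eqref{eq:L2intro}. The theorem of~\cite{ST18} is therefore an input of our argument. As in that work, and unlike in~\cite{Lu26,LL26a,LL26b}, the constants are not explicit in $U$, $V$ and~$d$.

\medskip

Section~\ref{sec:convergence} states the convergence results and derives them from the space-time inequality. Section~\ref{sec:necessity} examines the necessity of the assumptions. Section~\ref{sec:applications} applies the results to polynomial energies and to kinetic energies which are flat at the origin. The space-time inequality and the auxiliary lemmas are proved in Appendix~\ref{sec:technical}.

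%------------------------------------------------------------------
\section{Convergence of the law in strong norms}\label{sec:convergence}

The following conditions are in force throughout.

\begin{assumption}\label{ass:standing}
The energies $U,V$ are smooth, and their derivatives of order at most~$3$ have at most polynomial growth. The probability measures $\nu$ and $\kappa$ satisfy Poincar\'e inequalities. There is $c_0>0$ such that
\begin{equation}\label{eq:second}
|\nabla^2V|\leq c_0(1+|\nabla V|),\qquad \Delta U\leq c_0+\tfrac12|\nabla U|^2 .
\end{equation}
\end{assumption}

The generator of~\eqref{eq:langevin} and its adjoint in $L^2(\mu)$ are $\cL=\Lham+\gamma\LFD$ and $\cL^*=-\Lham+\gamma\LFD$, where
\[
\Lham=\nabla U\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad \LFD=\Delta_p-\nabla U\cdot\nabla_p .
\]
We write $\|\cdot\|_r$ for the norm of $L^r(\mu)$ and $\|\cdot\|_{r\to\tilde r}$ for operator norms. On the torus, $|q|$ is the norm of the representative of $q$ in $[0,1)^d$. In this section and in the appendix, the constants $C,c>0$ may change from line to line and never depend on~$\gamma$.

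A measure $\pi$ with a Poincar\'e inequality satisfies $\int\rme^{\theta_0|x|}\,d\pi<\infty$ for some $\theta_0>0$, see~\cite[Section~4.4]{BGL14}. For $k$ large, $U$ has bounded oscillation on the ball of centre $p$ and radius $(1+|p|)^{-k}$, and the same is true of~$V$. Comparing with the mass of these balls gives
\begin{equation}\label{eq:tails}
U(p)\geq c|p|-C,\qquad V(q)\geq c|q|-C .
\end{equation}
Since $\cL H=\cL^*H\leq\gamma c_0$, the diffusions generated by $\cL$ and $\cL^*$ do not explode. Hence $P_t=\rme^{t\cL^*}$ and $P_t^*=\rme^{t\cL}$ are Markov semigroups preserving $\mu$, and they map bounded continuous functions to continuous functions. Assumption~\ref{ass:standing} implies Assumptions~2.1 and~2.2 of~\cite{ST18}, so the following result is available.

\begin{theorem}[{\cite[Theorem~2.3]{ST18}}]\label{thm:ST}
There are $C,\lambda>0$ such that $\|P_tf\|_2\leq C\rme^{-\lambda t/\Tg}\|f\|_2$ for all $\gamma>0$, $t\geq0$ and $f\in L^2(\mu)$ with $\int f\,d\mu=0$.
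\end{theorem}

\subsection{Statement of the results}

For a probability measure $\pi$ and a probability density $h$ with respect to~$\pi$, set
\[
\Ent_\pi(h)=\int h\log h\,d\pi,\qquad I_\pi(h)=4\int|\nabla\sqrt h|^2\,d\pi .
\]
We often use the entropy inequality
\begin{equation}\label{eq:DV}
\int\varphi h\,d\pi\leq\Ent_\pi(h)+\log\int\rme^{\varphi}\,d\pi .
\end{equation}
Let $\sP(\pi)$ be the set of probability densities of the form $\phi^2$ with $\phi\in C_c^\infty$. Our additional conditions depend on an exponent $s\in(1/2,1]$, and become stronger as $s$ decreases.

\begin{assumption}\label{ass:main}
There is $C>0$ such that the following hold.
\begin{enumerate}[(i)]
\item For $\pi\in\{\nu,\kappa\}$ and $h\in\sP(\pi)$,
\begin{equation}\label{eq:LSI}
\Ent_\pi(h)\leq C\big(1+I_\pi(h)\big)^s .
\end{equation}
\item For $h\in\sP(\kappa)$ and every unit vector $e\in\R^d$,
\begin{equation}\label{eq:ND}
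\Var_{h\kappa}(e\cdot\nabla U)\geq\exp\Big(-C\big(1+I_\kappa(h)\big)^s\Big).
\end{equation}
\item There is a $C^1$ vector field $\xi$ on $\cD^d$, with bounded derivative, such that
\begin{equation}\label{eq:virial}
V\leq C+\xi\cdot\nabla V .
\end{equation}
\end{enumerate}
\end{assumption}

For $s=1$, (i) is the defective logarithmic Sobolev inequality. Under a Poincar\'e inequality it is equivalent to the usual one~\cite[Section~5.1]{BGL14}. Condition~(ii) says that freezing one component of the velocity to within $\delta$ costs a Fisher information of order $|\log\delta|^{1/s}$ at least. By approximation, \eqref{eq:LSI} extends to all densities with $\sqrt h\in H^1(\pi)$, and~\eqref{eq:ND} extends to those which also have compact support. The next lemma, proved in Appendix~\ref{sec:technical}, gives practical criteria.

\begin{lemma}\label{lem:criteria}
Fix $s\in(1/2,1]$.
\begin{enumerate}[(a)]
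\item Let $\pi=\rme^{-\Psi}dx$ be a probability measure with $\Psi$ smooth. Suppose that $\pi$ lives on the torus, or that it lives on $\R^d$, that $\Psi\to+\infty$ at infinity and that $\Psi^{1/s}\leq C(|\nabla\Psi|^2-2\Delta\Psi)$ outside a compact set. Then $\pi$ satisfies a Poincar\'e inequality and~\eqref{eq:LSI}.
\item Under Assumption~\ref{ass:standing}, if $\kappa$ satisfies~\eqref{eq:LSI} and $U$ is a polynomial or is uniformly convex, then \eqref{eq:ND} holds.
\item Under Assumption~\ref{ass:standing}, \eqref{eq:virial} holds on the torus. It holds on $\R^d$ if $\nu$ satisfies~\eqref{eq:LSI} and $\nabla^2V$ is bounded below.
\end{enumerate}
\end{lemma}

We can now state the two main results.

\begin{theorem}\label{thm:hyper}
Let Assumptions~\ref{ass:standing} and~\ref{ass:main} hold with $s=1$. There is $\lambda>0$ such that, for all $\gamma>0$, $t\geq0$ and $r,\tilde r\in(1,\infty)$,
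\begin{equation}\label{eq:hyper}
\|P_t\|_{r\to\tilde r}\leq1\qquad\text{whenever}\qquad \tilde r-1\leq\tfrac23\,\rme^{\lambda t/\Tg}(r-1).
\end{equation}
Moreover, for every probability density $f$ with respect to~$\mu$,
\begin{equation}\label{eq:entropy}
\Ent_\mu(P_tf)\leq\tfrac32\,\rme^{-\lambda t/\Tg}\Ent_\mu(f).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ultra}
Let Assumptions~\ref{ass:standing} and~\ref{ass:main} hold with $s\in(1/2,1)$, and set $m=6/(1-s)$. There are $C,\lambda>0$ such that, for all $\gamma>0$, $t>0$ and every probability density $f$ with respect to~$\mu$,
\begin{equation}\label{eq:ultra}
\|P_tf-1\|_\infty\leq\omega(t/\Tg)\,\|f-1\|_1,\qquad \omega(x)=C\exp\big(Cx^{-m}-\lambda x\big).
\end{equation}
For an arbitrary initial law, possibly a Dirac mass, the law at time $t$ has a density $f_t$ with respect to $\mu$, and $\|f_t-1\|_\infty\leq2\omega(t/\Tg)$.
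\end{theorem}

The time scale in Theorem~\ref{thm:hyper} cannot be improved, since the spectral gap is of order $1/\Tg$ when $U$ and $V$ are quadratic. We have not tried to optimize the short-time exponent~$m$.

\subsection{An entropy bound along controlled paths}

Consider a continuous path $t\mapsto g_t\in L^2(\mu)$ of probability densities on a compact interval~$J$, and a field $j:J\times\cE\to\R^d$. We call $(g,j)$ a \emph{controlled path} if $g$ and $1/g$ are bounded, $\nabla_pg$ and $j$ belong to $L^2(dt\otimes\mu)$, and
\begin{equation}\label{eq:weak}
\int_J\int_\cE\big(\partial_t\phi+\Lham\phi+j\cdot\nabla_p\phi\big)\,g\,d\mu\,dt=0
\end{equation}
for all smooth $\phi$ with compact support in the interior of $J\times\cE$. By~\eqref{eq:tails}, this identity extends to $C^1$ functions which vanish at the endpoints of $J$ and have polynomial growth together with their first derivatives. The action of the path at time $t$ is
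\[
\cA(t)=\int_\cE\big(|\nabla_p\log g_t|^2+|j_t|^2\big)\,g_t\,d\mu .
\]
The central estimate is the following one. It does not involve the friction, and it is proved in Appendix~\ref{sec:technical}.

\begin{proposition}\label{prop:key}
Let Assumptions~\ref{ass:standing} and~\ref{ass:main} hold, and set $\vartheta=(1+s)/2$. There is $C>0$ such that every controlled path on an interval $J$ of length $\tau\in(0,1]$ satisfies
\[
\min_{t\in J}\Ent_\mu(g_t)\leq\frac{C}{\tau^2}\left(1+\frac1\tau\int_J\cA(t)\,dt\right)^{\vartheta}.
\]
\end{proposition}

We apply it to the interpolation used in~\cite{LL26a}. Fix $T>0$ and two functions $f,\tilde f$ bounded above and below by positive constants. For $t\in[0,T]$, set
\[
u_t=P_tf,\qquad v_t=P^*_{T-t}\tilde f,\qquad Z=\int_\cE\tilde f\,P_Tf\,d\mu,\qquad g_t=\frac{u_tv_t}{Z}.
\]
For $w\in\{u,v\}$, define
\[
\Phi_w(t)=\int_\cE g_t\log w_t\,d\mu,\qquad D_w(t)=\gamma\int_\cE|\nabla_p\log w_t|^2\,g_t\,d\mu .
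\]
Finally, let $D=D_u+D_v$ and $S(t)=\Ent_\mu(g_t)$, so that
\begin{equation}\label{eq:S}
S=\Phi_u+\Phi_v-\log Z .
\end{equation}
The next lemma is a direct computation for smooth solutions. We do not assume hypoellipticity, so we justify it in Appendix~\ref{sec:technical}.

\begin{lemma}\label{lem:bridge}
With $j=\gamma(\nabla_p\log v-\nabla_p\log u)$, the pair $(g,j)$ is a controlled path on $[0,T]$. The functions $\Phi_u,\Phi_v$ are absolutely continuous, with $\Phi_u'=-D_u$ and $\Phi_v'=D_v$.
\end{lemma}

The time scale $\Tg$ appears when the action is compared with~$D$.

\begin{corollary}\label{cor:block}
Let Assumptions~\ref{ass:standing} and~\ref{ass:main} hold. If $J\subset[0,T]$ is a closed interval of length $\sigma\Tg$ with $\sigma\in(0,1]$, then
\[
\min_JS\leq C\sigma^{-3}\left(1+\int_JD\right)^\vartheta .
\]
\end{corollary}

\begin{proof}
We have $\nabla_p\log g=\nabla_p\log u+\nabla_p\log v$. The parallelogram identity therefore gives $\cA\leq2\max(1,\gamma^2)\gamma^{-1}D=2\Tg D$. Divide $J$ into $\lceil\Tg\rceil$ equal intervals, of length $\tau\in[\sigma/2,\sigma]$. On one of them, the average of $\cA$ is at most its average on $J$, hence at most $2\sigma^{-1}\int_JD$. Apply Proposition~\ref{prop:key} on that interval.
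\end{proof}

\subsection{Proofs of the convergence results}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
We first gain some integrability, by the duality argument of~\cite{LL26a}. Take $T=\Tg$. Since $|S'|\leq D$, Corollary~\ref{cor:block} provides $C_1>1$, independent of $\gamma$, such that
\[
S(0)+S(T)\leq2\min_{[0,T]}S+\int_0^TD\leq C_1\left(1+\int_0^TD\right).
\]
Define $r_0\in(1,2)$ by $2/r_0-1=1/C_1$, and normalize $\|f\|_{r_0}=\|\tilde f\|_{r_0}=1$. By~\eqref{eq:DV}, $\Phi_u(0)\leq S(0)/r_0$ and $\Phi_v(T)\leq S(T)/r_0$. Adding~\eqref{eq:S} at times $0$ and $T$ and using Lemma~\ref{lem:bridge}, we get
\[
2\log Z=2\Phi_u(0)+2\Phi_v(T)-\int_0^TD-S(0)-S(T)\leq\frac{S(0)+S(T)}{C_1}-\int_0^TD\leq1 .
\]
By positivity, density and duality, $\|P_{\Tg}\|_{2\to r_1}\leq\|P_{\Tg}\|_{r_0\to r_1}\leq2$, where $r_1=r_0/(r_0-1)>2$. Interpolation with $L^\infty(\mu)$ gives $\|P_{\Tg}\|_{k\to kr_1/2}\leq2$ for all $k\geq2$. Hence $\|P_{n\Tg}\|_{2\to4}\leq2^n$ for an integer $n$ independent of~$\gamma$.

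The remaining steps are classical, see~\cite{Glimm68,Wang17}. By Theorem~\ref{thm:ST}, there is $t_0>0$, independent of $\gamma$, such that $Q=P_{t_0\Tg}$ satisfies $\|Qf_0\|_4\leq\frac12\|f_0\|_2$ whenever $\int f_0\,d\mu=0$. For $x\in\R$ and $y=\|Qf_0\|_4$, we then have
\[
\|x+Qf_0\|_4^4\leq x^4+6x^2y^2+4|x|y^3+y^4\leq x^4+8x^2y^2+3y^4\leq(x^2+4y^2)^2\leq\|x+f_0\|_2^4 .
\]
Thus $\|Q\|_{2\to4}\leq1$. As $Q$ also contracts $L^1(\mu)$ and $L^\infty(\mu)$, the Riesz--Thorin theorem gives $\|Q\|_{r\to\tilde r}\leq1$, where
\[
1-\frac1{\tilde r}=\frac32\left(1-\frac1r\right)\quad\text{if }r\leq2,\qquad\qquad\tilde r=2r\quad\text{if }r\geq2 .
\]
In both cases $\tilde r-1\geq\frac32(r-1)$. For a bounded probability density $f$, we have $\log\|f\|_r=(1-1/r)(\Ent_\mu(f)+o(1))$ as $r\downarrow1$. Therefore $\Ent_\mu(Qf)\leq\frac23\Ent_\mu(f)$, and this extends to all densities by truncation and lower semicontinuity. Iterating $\lfloor t/(t_0\Tg)\rfloor$ times proves~\eqref{eq:hyper} and~\eqref{eq:entropy} with $\lambda=\log(3/2)/t_0$.
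\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ultra}]
Take $T=3\sigma\Tg$ with $\sigma\in(0,1]$, and normalize $\|f\|_1=\|\tilde f\|_1=1$. Now~\eqref{eq:DV} gives $\Phi_u(0)\leq S(0)$ and $\Phi_v(T)\leq S(T)$. By~\eqref{eq:S}, this means that $\Phi_v(0)\geq\log Z$ and $\Phi_u(T)\geq\log Z$. Lemma~\ref{lem:bridge} and~\eqref{eq:S} then yield
\begin{equation}\label{eq:logZ}
\log Z\leq S(t)-\int_0^tD_v-\int_t^TD_u\qquad\text{for every }t\in[0,T].
\end{equation}
Only one of the two dissipations is available on each side of~$t$. We recover both by averaging~\eqref{eq:logZ} over times which accumulate at the two endpoints.

Cover $(0,T)$ by consecutive closed intervals $(J_k)_{k\in\mathbb{Z}}$, ordered from left to right, of lengths $2^{-|k|}\sigma\Tg$. Set $x_k=\int_{J_k}D$. Evaluating~\eqref{eq:logZ} at a minimizer of $S$ on $J_k$ and using Corollary~\ref{cor:block}, we find
\[
\log Z\leq C\big(2^{|k|}/\sigma\big)^3(1+x_k)^\vartheta-\int_{J_{k-1}}D_v-\int_{J_{k+1}}D_u .
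\]
Let $\eps=2^{-m-1}$. Multiply by $\eps^{|k|}$ and sum over~$k$. Since $\eps^{|k\pm1|}\geq\eps\,\eps^{|k|}$,
\[
\Big(\sum_k\eps^{|k|}\Big)\log Z\leq\sum_k\eps^{|k|}\Big[C\big(2^{|k|}/\sigma\big)^3(1+x_k)^\vartheta-\eps x_k\Big]\leq C\sum_k\eps^{|k|}\big(2^{|k|}/\sigma\big)^m\leq C\sigma^{-m}.
\]
The second step is Young's inequality, with $\vartheta<1$ and $m=3/(1-\vartheta)$. By positivity, density and duality,
\[
\|P_t\|_{1\to\infty}\leq\exp\big(C(\Tg/t)^m\big),\qquad0<t\leq3\Tg .
\]
This gives~\eqref{eq:ultra} for $t\leq3\Tg$. For larger times, write $P_t=P_{\Tg}P_{t-2\Tg}P_{\Tg}$, apply this to $f-1$, and use Theorem~\ref{thm:ST} for the middle factor.

Finally, let $\varphi$ be bounded and continuous. By duality, $|P_t^*\varphi-\int\varphi\,d\mu|\leq2\omega(t/\Tg)\|\varphi\|_1$ almost everywhere, hence everywhere by continuity. Integrating against the initial law proves the last statement.
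\end{proof}

%------------------------------------------------------------------
\section{Necessity of the assumptions}\label{sec:necessity}

In this section the friction and the time are fixed, and constants may depend on them.

\subsection{A characterization of hypercontractivity}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:standing} hold, and suppose that $B=\|P_T\|_{2\to r}$ is finite for some $\gamma>0$, $T>0$ and $r\in(2,\infty)$. Then:
\begin{enumerate}[(a)]
\item $\nu$ satisfies~\eqref{eq:LSI} with $s=1$;
\item there is no unit vector $e$ such that $e\cdot\nabla U$ is constant on a nonempty open set;
\item if $\nabla^2V$ is bounded, Assumption~\ref{ass:main} holds with $s=1$.
\end{enumerate}
\end{theorem}

Thus, when $\nabla^2V$ is bounded, and in particular on the torus, \eqref{eq:hyper} holds if and only if \eqref{eq:LSI} and~\eqref{eq:ND} hold with $s=1$. In that case a gain of integrability for one friction and one time implies~\eqref{eq:hyper} for all frictions.

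\begin{proof}
Add a smooth drift $b(q,p)$ to the equation for $p$ in~\eqref{eq:langevin}, and suppose that the resulting process does not explode. Let $\mathsf H_t$ be the entropy, relative to $\mu$, of its law at time~$t$, and let $g_0$ be its initial density. By Girsanov's theorem, localization and lower semicontinuity, its path law on $[0,T]$ has entropy at most $\mathsf H_0+\frac1{4\gamma}\E\int_0^T|b|^2dt$ relative to the stationary Langevin process.

Let $r'=r/(r-1)$ and let $\varphi$ be bounded. Under the stationary law, the expectation of $g_0(q_0,p_0)^{1/2}\exp(\varphi(q_T,p_T)/r')$ is at most $B(\int\rme^\varphi d\mu)^{1/r'}$. Apply~\eqref{eq:DV} on path space to the logarithm of this variable, and take the supremum over~$\varphi$. This gives
\begin{equation}\label{eq:control}
\Big(1-\frac1r\Big)\mathsf H_T\leq\frac12\mathsf H_0+\frac1{4\gamma}\,\E\int_0^T|b(q_t,p_t)|^2\,dt+\log B ,
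\end{equation}
where $1-1/r>1/2$. We use densities $h=(h_0+\eps)/(1+\eps)$ with $h_0\in\sP(\pi)$ and $\eps\in(0,1]$. They satisfy $I_\pi(h)\leq I_\pi(h_0)$, and their entropies and variances converge to those of $h_0$ as $\eps\to0$.

For $\pi=\nu$, take $b=\nabla\log h(q)$. The process is then the Langevin dynamics with potential $V-\log h$. Start it from its invariant measure $h\nu\otimes\kappa$. Then $\mathsf H_0=\mathsf H_T=\Ent_\nu(h)$ and $\E|b|^2=I_\nu(h)$, so~\eqref{eq:control} proves~(a).

For $\pi=\kappa$, take $b=\nabla V(q)+\gamma\nabla\log h(p)$. The momentum is then an autonomous diffusion, which we start from its invariant measure $h\kappa$. The position is $q_t=q_0+\int_0^t\nabla U(p_{t'})\,dt'$, lifted to $\R^d$ in the periodic case. Fix a unit vector $e$ and $\delta\in(0,1]$. Let $q_0$ be independent of the momentum process and uniform on a box centred at the origin, with one side of length $\delta/(2\sqrt d)$ parallel to $e$ and the other sides of length $1/(2\sqrt d)$. Choose $k\geq1$ with $|\nabla V(q)|\leq C(1+|q|)^k$, and set
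\[
N=1+I_\kappa(h)+\int_{\R^d}|\nabla U|^{2k}h\,d\kappa .
\]
Stationarity of the momentum gives $\E|q_t|^{2k}\leq CN$ on $[0,T]$, so $\E\int_0^T|b|^2dt\leq CN$. Moreover,
\[
\mathsf H_0\leq\Ent_\kappa(h)+\log(1/\delta)+C,\qquad \mathsf H_T\geq\Ent_\kappa(h).
\]
With $\delta=1$, \eqref{eq:control} therefore gives $\Ent_\kappa(h)\leq CN$.

Next, $\Var_{h\kappa}(e\cdot\nabla U)$ is positive, since $h>0$ and $e\cdot\nabla U$ is not constant on $\R^d$, by~\eqref{eq:tails}. If this variance is less than~$1$, choose $\delta^2$ equal to it. Then $\Var(e\cdot q_T)\leq(1+T)^2\delta^2$ and $\E|q_T|^2\leq CN$. Gaussian laws maximize the differential entropy for a given covariance, so the differential entropy of $q_T$ is at most $\log\delta+C\log N+C$. Projection onto the torus does not increase it. Since $V$ is bounded below, $\mathsf H_T\geq\log(1/\delta)-C\log N-C$, and~\eqref{eq:control} gives $\log(1/\delta)\leq CN$. In all cases,
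\begin{equation}\label{eq:N}
\Ent_\kappa(h)\leq CN,\qquad\Var_{h\kappa}(e\cdot\nabla U)\geq\rme^{-CN}.
\end{equation}

If $e\cdot\nabla U$ were constant on an open set, we could take $h_0$ supported there. As $\eps\to0$, the variance would tend to zero while $N$ stays bounded. This proves~(b).

If $\nabla^2V$ is bounded, we may take $k=1$. Integration by parts gives $\int|\nabla U|^2h\,d\kappa=\int(h\Delta U+\nabla U\cdot\nabla h)\,d\kappa$. By~\eqref{eq:second} and Young's inequality,
\begin{equation}\label{eq:hardy}
\int_{\R^d}|\nabla U|^2h\,d\kappa\leq4c_0+4I_\kappa(h).
\end{equation}
Hence $N\leq C(1+I_\kappa(h))$, and~\eqref{eq:N} gives~\eqref{eq:LSI} for $\kappa$ as well as~\eqref{eq:ND}. Finally, \eqref{eq:virial} follows from~(a) and Lemma~\ref{lem:criteria}(c).
\end{proof}

\subsection{Obstructions to entropic and uniform convergence}

Theorem~\ref{thm:ST} needs no nondegeneracy of the velocity. One might therefore expect logarithmic Sobolev inequalities to be enough for the decay of the entropy. They are not.

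\begin{proposition}\label{prop:counter}
Let $\cD=\R$ and $d=2$. There are energies $U,V$ with bounded Hessians which satisfy Assumption~\ref{ass:standing}, and items (i) and (iii) of Assumption~\ref{ass:main} with $s=1$, such that
\[
\sup_{0<\Ent_\mu(f)<\infty}\frac{\Ent_\mu(P_Tf)}{\Ent_\mu(f)}=1\qquad\text{for all }\gamma\geq2\text{ and }T>0 .
\]
\end{proposition}

\begin{proof}
Let $\chi$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$, with $x\chi'(x)\geq0$. Up to additive constants, set
\[
V(q)=\frac{|q|^2}2,\qquad U(p)=\frac{p_1^2}2+\frac{p_2^2}2\,\chi\bigg(\frac{p_2}{\sqrt{1+p_1^2}}\bigg).
\]
The derivatives of $U$ of orders $2$ and $3$ are bounded, and $p\cdot\nabla U\geq p_1^2+p_2^2\chi\geq(|p|^2-4)/5$. The stated assumptions follow from Lemma~\ref{lem:criteria}(a) and the choice $\xi(q)=q$.

In the cone $\{|p_2|<|p_1|\}$ we have $\nabla U=(p_1,0)$. There, \eqref{eq:langevin} is a linear system in which $q_2$ does not move. Let $a>0$ solve $a^2-\gamma a+1=0$. Without noise, the linear system has the solution $(q_1,q_2,p_1,p_2)=R\rme^{-at}(1,0,-a,0)$. For $\delta\leq1$, let $f\mu$ be the uniform law on
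\[
R(1,0,-a,0)+[0,1]\times[0,\delta]\times[0,1]^2 .
\]
The linear process started from $f\mu$ differs from the above solution by a process which does not depend on $R$, and which is bounded in probability on $[0,T]$, uniformly in~$\delta$. It therefore stays in the cone up to time $T$ with probability at least $1-\eps_R$, where $\eps_R\to0$ as $R\to\infty$. On this event it coincides with the solution of~\eqref{eq:langevin}.

The set $F=\{0\leq q_2\leq\delta\}$ thus has probability at least $1-\eps_R$ at time $T$, whereas $\mu(F)\leq\delta$. Applying~\eqref{eq:DV} to $\log(1/\delta)\mathbf 1_F$ gives $\Ent_\mu(P_Tf)\geq(1-\eps_R)\log(1/\delta)-\log2$. On the other hand, $\Ent_\mu(f)=\log(1/\delta)+O(R^2)$. Letting $\delta\to0$ and then $R\to\infty$ shows that the supremum is at least~$1$. It is at most $1$ by Jensen's inequality.
\end{proof}

The next observation shows that the conclusion of Theorem~\ref{thm:ultra} cannot be reached with the standard kinetic energy.

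\begin{proposition}\label{prop:quadratic}
Let Assumption~\ref{ass:standing} hold with $U$ quadratic. For all $\gamma,t,c>0$, there is an initial point for which the law at time $t$ is not bounded below by~$c\mu$. In particular, the conclusion of Theorem~\ref{thm:ultra} fails.
\end{proposition}

\begin{proof}
Let $\varphi=(1+H-\min H)^{-1}$. Since $|\nabla U|^2+|\Delta U|\leq C/\varphi$,
\[
\cL\varphi=\gamma\varphi^2\big(|\nabla U|^2-\Delta U\big)+2\gamma\varphi^3|\nabla U|^2\leq C\varphi .
\]
Hence $P_t^*\varphi\leq\rme^{Ct}\varphi$, which tends to zero at infinity. So $P_t^*\varphi$ is not bounded below by $c\int\varphi\,d\mu$.
\end{proof}

%------------------------------------------------------------------
\section{Applications}\label{sec:applications}

We now consider the two types of kinetic energies which motivated~\cite{ST18}: those which grow quickly at infinity, and those which are flat at the origin.

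\subsection{Polynomial energies}

Call a polynomial \emph{elliptic} if it has degree at least $2$ and its homogeneous part of top degree is positive away from the origin. The lower order terms are arbitrary, so multiple wells are allowed.

\begin{corollary}\label{cor:poly}
Let $U$ be an elliptic polynomial of degree $n_U$. Let $V$ be an elliptic polynomial of degree $n_V$, or any smooth function on the torus, in which case we set $n_V=\infty$. Then \eqref{eq:hyper} and~\eqref{eq:entropy} hold. The conclusion of Theorem~\ref{thm:ultra} holds for some $m$ if and only if $\min(n_U,n_V)>2$.
\end{corollary}

\begin{proof}
Let $n=\min(n_U,n_V)$ and $s=n/(2n-2)$. An elliptic polynomial $\Psi$ of degree $k$ satisfies $x\cdot\nabla\Psi\sim k\Psi$ at infinity. Hence $|\nabla\Psi|\geq c|x|^{k-1}$ for large $|x|$, while $\nabla^2\Psi=O(|x|^{k-2})$. This gives~\eqref{eq:second}, and~\eqref{eq:virial} with $\xi(q)=q$ when $\cD=\R$. Since $k/s\leq2k-2$ for $k\geq n$, Lemma~\ref{lem:criteria} provides the remaining conditions. Theorem~\ref{thm:hyper} therefore applies, and so does Theorem~\ref{thm:ultra} if $n>2$.

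The case $n_U=2$ is covered by Proposition~\ref{prop:quadratic}. Suppose that $n_V=2<n_U$. Fix $\gamma,T>0$ and start from $(q_0,0)$ with $|q_0|=R$ large. Since $\cL H\leq\gamma c_0$, we have $\E H(q_t,p_t)=O(R^2)$ on $[0,T]$, so $\E|p_t|=O(R^{2/n_U})=o(R)$. The process $x_t=q_t+p_t/\gamma$ solves $dx_t=-\gamma^{-1}\nabla V(q_t)\,dt+\sqrt{2/\gamma}\,dW_t$. As $\nabla^2V$ is constant,
\[
\frac{d}{dt}\E x_t=-\gamma^{-1}(\nabla^2V)\,\E x_t+o(R).
\]
Thus $|\E x_T|\to\infty$ as $R\to\infty$, which rules out a bound on the density at time $T$ uniform in the initial point.
\end{proof}

The potential $(q^2-1)^2$ and the two-dimensional double well of~\cite[Section~4.2]{ST18} are elliptic of degree~$4$. With the choice $U=V$ tested there, the density of the process is within $\eps\in(0,1/2)$ of~$1$, in the uniform norm, after a time $C\Tg\log(1/\eps)$ and from every starting point. With the standard kinetic energy, no such time exists.

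\subsection{Kinetic energies which are flat at the origin}

When the kinetic energy vanishes to infinite order at a point, condition~\eqref{eq:ND} gives an exact threshold.

\begin{corollary}\label{cor:flat}
Let $d=1$ and let $V$ be smooth on the torus. Let $U$ be smooth and quadratic outside a compact set, with $U''(p)>0$ for $p\neq0$. Suppose that $U'(p)=\operatorname{sign}(p)\exp(-|p|^{-\alpha})$ near the origin, for some $\alpha>0$. Then \eqref{eq:hyper} holds if and only if $\alpha\leq2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:criteria} and Theorems~\ref{thm:hyper} and~\ref{thm:converse}, we only have to decide whether~\eqref{eq:ND} holds with $s=1$. For small $\ell$, there is $h\in\sP(\kappa)$ supported in $[-\ell,\ell]$ with $I_\kappa(h)\leq C\ell^{-2}$. It satisfies $\Var_{h\kappa}(U')\leq\exp(-2\ell^{-\alpha})$, so~\eqref{eq:ND} fails for $\alpha>2$.

Conversely, let $h\in\sP(\kappa)$ and $I=I_\kappa(h)$. By~\eqref{eq:hardy}, $\sup h\rme^{-U}\leq\int|(h\rme^{-U})'|\leq C(1+I)^{1/2}$. Set $\ell=c(1+I)^{-1/2}$ with $c$ small. Two independent samples $p,p'$ of $h\kappa$ then satisfy $|p-p'|\geq\ell$ with probability at least~$1/2$. On this event, the segment between them contains an interval of length $\ell/4$ at distance at least $\ell/4$ from the origin. Hence $|U'(p)-U'(p')|\geq\exp(-C\ell^{-\alpha})$. It follows that $\Var_{h\kappa}(U')\geq\exp(-C(1+I)^{\alpha/2})$, which gives~\eqref{eq:ND} for $\alpha\leq2$.
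\end{proof}

H\"ormander's bracket condition fails at $p=0$ for every~$\alpha$, so it is not necessary for hypercontractivity. Adaptively restrained kinetic energies are constant on a whole neighbourhood of the origin. When they satisfy Assumption~\ref{ass:standing}, Theorem~\ref{thm:converse}(b) shows that the norm on the left of~\eqref{eq:L2intro} cannot be replaced by any $L^r(\mu)$ norm with $r>2$. Our results do not decide whether the entropy decays exponentially for these energies.

%------------------------------------------------------------------
\appendix
\section{Proofs of the technical results of Section~\ref{sec:convergence}}\label{sec:technical}

We first recall the compensated integrability inequality. The divergence of a matrix field is taken row by row.

\begin{lemma}[{\cite[Theorem~2.3]{Serre18}}]\label{lem:serre}
Let $A\in L^1(\R^{1+d})$ take values in the symmetric positive semidefinite matrices of size $1+d$, with $\Div A\in L^1(\R^{1+d})$. Then
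\[
\int_{\R^{1+d}}(\det A)^{1/d}\leq C_d\,\|\Div A\|_{L^1}^{1+1/d}.
\]
\end{lemma}

The cited theorem, applied on a large ball, gives this for smooth compactly supported fields. The general case follows by truncation, mollification and Fatou's lemma. We also need two consequences of Assumptions~\ref{ass:standing} and~\ref{ass:main}, which we prove after the main argument.

\begin{lemma}\label{lem:moments}
For $\pi\in\{\nu,\kappa\}$ and every probability density $h$ with respect to $\pi$,
\[
\int|x|^2h\,d\pi\leq C\big(1+\Ent_\pi(h)\big)^s .
\]
\end{lemma}

\begin{lemma}\label{lem:weighted}
Let $\mathbf v(p)=(1,\nabla U(p))\in\R^{1+d}$ and $M\geq0$. There is $C>0$ such that, for every unit vector $\zeta\in\R^{1+d}$ and every probability density $h$ with $\sqrt h\in H^1(\kappa)$,
\[
\int_{\R^d}\frac{(\zeta\cdot\mathbf v)^2}{(1+|p|^2)^M}\,h\,d\kappa\geq\exp\Big(-C\big(1+I_\kappa(h)\big)^s\Big).
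\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $J=[0,\tau]$ and let $\eta(t)=\frac2\tau\sin^2(\pi t/\tau)$, extended by zero outside~$J$. This is a $C^1$ probability density, and
\[
\eta\leq\frac2\tau,\qquad\int|\eta'|=\frac4\tau,\qquad\frac{(\eta')^2}{\eta}\leq\frac{C}{\tau^3},\qquad\int\eta\log\eta\geq\log\frac1\tau\geq0 .
\]
In this proof, $\E$ denotes integration against the probability measure $\eta(t)g_t\,dt\,d\mu$. Set
\[
\Pi g_t(q)=\int_{\R^d}g_t(q,p)\,\kappa(dp),\qquad\rho=(\Pi g)\,\rme^{-V},\qquad h_{t,q}=\frac{g_t(q,\cdot)}{\Pi g_t(q)},\qquad\cI(t,q)=I_\kappa(h_{t,q}).
\]
Thus $\rho$ is the Lebesgue density of the position, and $h_{t,q}\kappa$ is the conditional law of the momentum. Define the finite quantities
\[
X=1+\int_0^\tau\eta(t)\Ent_\nu(\Pi g_t)\,dt=1+\E[\log\rho]+\E[V],\qquad Y=1+\frac1\tau\int_0^\tau\cA(t)\,dt .
\]
We have $\E[\cI]+\E|j|^2\leq2Y$. The chain rule for the entropy, \eqref{eq:LSI} for $\kappa$ and Jensen's inequality give
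\begin{equation}\label{eq:chain}
\min_J\Ent_\mu(g_t)\leq X+\E\big[\Ent_\kappa(h_{t,q})\big]\leq X+CY^s .
\end{equation}
In the same way, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:mom}
\E\big[1+|q|^2\big]\leq CX^s,\qquad\int_\cE|p|^2g_t\,d\mu\leq C\big(1+\cA(t)\big)^s .
\end{equation}
We bound $\E[\log\rho]$ and $\E[V]$ in turn.

\medskip\noindent\emph{Step 1: concentration of the positions.}
Let $\psi=g\,\rme^{-H}$ and $w(q,p)=(1+|q|^2)^{-M}(1+|p|^2)^{-M}$. In the periodic case, we regard $\psi$, $j$ and $V$ as periodic functions of $q\in\R^d$, and $w$ is defined with the Euclidean norm on~$\R^d$. By polynomial growth, we can fix $M$ such that
\[
w|\mathbf v|^2+|\Lham(w\mathbf v)|+|\nabla_p(w\mathbf v)|\leq C(1+|q|)^{-d-1}.
\]
The field
\[
A(t,q)=\eta(t)\int_{\R^d}\mathbf v\otimes\mathbf v\;w\,\psi\,dp
\]
is then positive semidefinite and integrable on $\R^{1+d}$. Apply~\eqref{eq:weak} to the components of $\varphi(t,q)\,\eta\,w\,\mathbf v$ with $\varphi\in C_c^\infty(\R^{1+d})$, after periodization in the case of the torus. Since $(\partial_t+\Lham)\varphi=\mathbf v\cdot\nabla_{t,q}\varphi$, we obtain
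\[
\Div A=\int_{\R^d}\psi\,\big(\partial_t+\Lham+j\cdot\nabla_p\big)(\eta\,w\,\mathbf v)\,dp .
\]
Consequently,
\begin{equation}\label{eq:div}
\|\Div A\|_{L^1}\leq C\Big(\int|\eta'|+1+\E|j|\Big)\leq C\tau^{-1}Y^{1/2}.
\end{equation}

On the other hand, $\psi\,dp=\rho\,h_{t,q}\,d\kappa$. By Lemma~\ref{lem:weighted}, almost everywhere,
\[
A\geq\eta\rho\,\rme^{-\Xi}\,\mathrm{Id},\qquad\Xi=C(1+\cI)^s+M\log(1+|q|^2).
\]
Hence $(\det A)^{1/d}\geq(\eta\rho\,\rme^{-\Xi})^{1+1/d}$. We integrate this inequality, over $q\in[0,1)^d$ only in the periodic case. Jensen's inequality for the probability measure $\eta\rho\,dt\,dq$ yields
\[
\log\int_{\R^{1+d}}(\det A)^{1/d}\geq\frac1d\,\E\big[\log(\eta\rho)\big]-\frac{d+1}d\,\E[\Xi].
\]
Here $\E[\log\eta]\geq0$, and $\E[\Xi]\leq CY^s+C\log X$ by~\eqref{eq:mom}. Lemma~\ref{lem:serre} and~\eqref{eq:div} therefore give
\begin{equation}\label{eq:step1}
\E[\log\rho]\leq CY^s+C\log\frac{XY}\tau\leq CY^s+C\tau^{-1}Y^{1/2}X^{s/2}.
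\end{equation}

\medskip\noindent\emph{Step 2: the potential energy.}
Apply~\eqref{eq:weak} to $\eta(t)\,p\cdot\xi(q)$. With $\nabla\xi$ the Jacobian matrix of $\xi$, this gives the virial identity
\[
\E[\xi\cdot\nabla V]=\E\Big[\frac{\eta'}\eta\,p\cdot\xi\Big]+\E[j\cdot\xi]+\E\big[p^T(\nabla\xi)\nabla U\big].
\]
Since $|\xi|\leq C(1+|q|)$, \eqref{eq:mom} gives $\E|\xi|^2\leq CX^s$. It also gives $\E[(\eta'/\eta)^2|p|^2]\leq C\tau^{-2}Y$. By the Cauchy--Schwarz inequality, the first two terms are at most $C\tau^{-1}Y^{1/2}X^{s/2}$. In the third term we integrate by parts in~$p$:
\[
\E\big[p^T(\nabla\xi)\nabla U\big]=\E[\operatorname{div}\xi]+\E\big[p^T(\nabla\xi)\nabla_p\log g\big]\leq C+CY^{s/2}Y^{1/2}.
\]
With~\eqref{eq:virial}, we conclude that
\begin{equation}\label{eq:step2}
\E[V]\leq CY^\vartheta+C\tau^{-1}Y^{1/2}X^{s/2}.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
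Adding~\eqref{eq:step1} and~\eqref{eq:step2}, and using $s\leq\vartheta$, we get $X\leq CY^\vartheta+C\tau^{-1}Y^{1/2}X^{s/2}$. Since $X$ is finite, Young's inequality gives
\[
X\leq CY^\vartheta+C\big(\tau^{-2}Y\big)^{1/(2-s)}\leq C\tau^{-2}Y^\vartheta ,
\]
because $1/(2-s)\leq\vartheta\leq1$. The proposition now follows from~\eqref{eq:chain}.
\end{proof}

We now give the proofs of the four lemmas left aside.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
There is nothing to prove on the torus. On $\R^d$ we use Herbst's argument. Let $F=\min(|x|,n)$ and $\Lambda(\theta)=\log\int\rme^{\theta F}d\pi$. Applying~\eqref{eq:LSI} to $\rme^{\theta F-\Lambda(\theta)}$ gives $\theta\Lambda'-\Lambda\leq C(1+\theta^2)^s$. Hence $(\Lambda/\theta)'\leq C\theta^{2s-2}$ for $\theta\geq\theta_0$. Now $\Lambda(\theta_0)$ is bounded uniformly in $n$, and $s>1/2$. Integrating and letting $n\to\infty$, we obtain $\log\int\rme^{\theta|x|}d\pi\leq C\theta^{2s}$ for $\theta\geq\theta_0$.

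By Markov's inequality, $\int\exp(c|x|^a)\,d\pi<\infty$ for some $c>0$, where $a=2s/(2s-1)\geq2$. Then~\eqref{eq:DV} gives $\int|x|^ah\,d\pi\leq C(1+\Ent_\pi(h))$. We conclude by Jensen's inequality, since $2/a=2-1/s\leq s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Write $I=I_\kappa(h)$. By Lemma~\ref{lem:moments} and~\eqref{eq:LSI}, the ball of radius $R=C(1+I)^{1/2}$ has measure at least $1/2$ under $h\kappa$, for $C$ large enough. Let $\chi:\R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on this ball and to $0$ for $|p|\geq R+1$. The density $\tilde h=\chi^2h/\int\chi^2h\,d\kappa$ has compact support, and satisfies $\tilde h\leq2h$ and $I_\kappa(\tilde h)\leq4I+16$. Its mean velocity $\bar v=\int\nabla U\,\tilde h\,d\kappa=\int\nabla\tilde h\,d\kappa$ satisfies $|\bar v|^2\leq I_\kappa(\tilde h)$. For $\zeta=(\zeta_0,\zeta')$,
\[
\int(\zeta\cdot\mathbf v)^2\tilde h\,d\kappa=(\zeta_0+\zeta'\cdot\bar v)^2+\Var_{\tilde h\kappa}(\zeta'\cdot\nabla U).
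\]
If $|\zeta'|\leq1/(4+4|\bar v|)$, the first term is at least~$1/4$. Otherwise, \eqref{eq:ND} bounds the second term below by $(4+4|\bar v|)^{-2}\exp(-C(1+I)^s)$. In both cases the sum is at least $\exp(-C(1+I)^s)$, after increasing~$C$. The integral in the statement is at least $\frac12(1+(R+1)^2)^{-M}$ times this sum, and this factor can also be absorbed in the exponential.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
The functions $u,v$ take values in a compact subset of $(0,\infty)$ and are continuous in time with values in $L^2(\mu)$. They solve $\partial_tu=\cL^*u$ and $\partial_tv=-\cL v$ in the sense of distributions. We claim that, for $F$ smooth on $(0,\infty)^2$ and $\phi\in C_c^\infty([0,T]\times\cE)$,
\begin{equation}\label{eq:renorm}
\Big[\int_\cE\phi F\,d\mu\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\int_\cE\Big(F\,(\partial_t+\Lham)\phi-\gamma\nabla_p(\phi\,\partial_1F)\cdot\nabla_pu+\gamma\nabla_p(\phi\,\partial_2F)\cdot\nabla_pv\Big)\,d\mu\,dt,
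\end{equation}
where $F$ and its derivatives are evaluated at $(u,v)$.

Let $u^\eps,v^\eps$ be mollifications in $(q,p)$. The second order part of $\cL$ has constant coefficients, and its first order part has smooth coefficients. By the commutator lemma~\cite[Lemma~II.1]{DL89}, $u^\eps$ and $v^\eps$ solve the same equations as $u$ and $v$, up to remainders which tend to zero in $L^2_{\rm loc}([0,T]\times\cE)$. Thus~\eqref{eq:renorm} holds for $(u^\eps,v^\eps)$ up to an error $o(1)$.

Let $\chi_n\in[0,1]$ be standard cutoffs at scale $n$ in the unbounded variables. By~\eqref{eq:tails} and polynomial growth, $\cL\chi_n$, $\Lham\chi_n$ and $\nabla_p\chi_n$ tend to zero in $L^2(\mu)$. The choice $F=u^2$, $\phi=\chi_n$ gives
\[
2\gamma\int_0^T\!\!\int_\cE\chi_n|\nabla_pu^\eps|^2\,d\mu\,dt\leq\|f\|_\infty^2\big(1+T\|\cL\chi_n\|_1\big)+o(1).
\]
Letting $\eps\to0$ and then $n\to\infty$ shows that $\nabla_pu\in L^2(dt\otimes\mu)$. The same holds for~$v$. The mollified gradients therefore converge strongly in $L^2_{\rm loc}$, which proves~\eqref{eq:renorm}. Taking $\phi=\chi_n$ and $n\to\infty$ extends it to $\phi=1$.

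For $F=uv$, the last two terms in~\eqref{eq:renorm} add up to $uv\,j\cdot\nabla_p\phi$, which gives~\eqref{eq:weak}. For $\phi=1$, the integrand equals $-\gamma v|\nabla_pu|^2/u$ when $F=uv\log u$, and $\gamma u|\nabla_pv|^2/v$ when $F=uv\log v$. Dividing by $Z$ gives the derivatives of $\Phi_u$ and~$\Phi_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criteria}]
(a) The Poincar\'e inequality is standard on the torus. On $\R^d$ it follows from~\cite{BBCG08}, since $\frac12|\nabla\Psi|^2-\Delta\Psi\to+\infty$. For~\eqref{eq:LSI} we use the ground state transformation, as in~\cite{DS84}. With $\chi=\sqrt h\,\rme^{-\Psi/2}$,
\[
I_\pi(h)=\int\Big(4|\nabla\chi|^2+\big(|\nabla\Psi|^2-2\Delta\Psi\big)\chi^2\Big)dx,\qquad\Ent_\pi(h)=\int\big(\log\chi^2+\Psi\big)\chi^2\,dx .
\]
The first identity gives $\int(|\nabla\chi|^2+\Psi_+^{1/s}\chi^2)\leq C(1+I_\pi(h))$. The Sobolev and Jensen inequalities give $\int\chi^2\log\chi^2\leq C\log(2+\int|\nabla\chi|^2)$ and $\int\Psi\chi^2\leq(\int\Psi_+^{1/s}\chi^2)^s$. This proves~\eqref{eq:LSI}.

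(b) Let $G=e\cdot\nabla U-x$ with $|e|=1$ and $x\in\R$. We claim that $\kappa(|G|\leq\delta)\leq C\delta^\alpha$ for some $\alpha>0$, uniformly in $e$, $x$ and~$\delta>0$. If $U$ is uniformly convex, the set $\{|G|\leq\delta\}$ meets each line parallel to $e$ in a segment of length at most $C\delta$, and the claim follows from~\eqref{eq:tails}. Suppose that $U$ is a polynomial of degree~$n$. By~\eqref{eq:tails}, no function $e\cdot\nabla U$ is constant. By compactness of the sphere, $\sup_{B_1}|G|\geq c$, where $B_R$ is the centred ball of radius~$R$. The Remez inequality of~\cite{BG73} states that
\[
\big|\{|G|\leq\delta\}\cap B_R\big|\leq4d\,|B_R|\,\Big(\delta\big/\sup_{B_R}|G|\Big)^{1/n}.
\]
Summing over integer radii with the help of~\eqref{eq:tails} proves the claim with $\alpha=1/n$.

The claim implies $\int|G|^{-\alpha/2}d\kappa\leq C$. By Jensen's inequality and~\eqref{eq:DV},
\[
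-\log\int G^2h\,d\kappa\leq-2\int h\log|G|\,d\kappa\leq\frac4\alpha\big(\Ent_\kappa(h)+C\big).
\]
Taking for $x$ the mean of $e\cdot\nabla U$ under $h\kappa$ and using~\eqref{eq:LSI} gives~\eqref{eq:ND}.

(c) On the torus, take $\xi=0$. On $\R^d$, we first show that
\begin{equation}\label{eq:PL}
V\leq C\big(1+|\nabla V|^2\big).
\end{equation}
Fix $y\in\R^d$ and set $L=1+|\nabla V(y)|$. By~\eqref{eq:second} and Gronwall's lemma, $|\nabla V|\leq CL$ on $y+B_1$. Fix $\chi\in C_c^\infty(B_1)$ with $\int\chi^2=1$, and let $h=\chi^2(\cdot-y)\,\rme^V$. Then $\Ent_\nu(h)\geq V(y)-CL$ and $I_\nu(h)\leq CL^2$. So~\eqref{eq:LSI} gives~\eqref{eq:PL}.

Let $K>0$ be such that $\nabla^2V\geq-K$. The map $y\mapsto y+\nabla V(y)/(2K)$ is the gradient of a function with Hessian at least~$1/2$. It is therefore a diffeomorphism of $\R^d$, and its inverse $q\mapsto y(q)$ is $2$-Lipschitz. Set $\xi_0(q)=q-y=\nabla V(y)/(2K)$, where $y=y(q)$. Taylor's formula at $y$ and at $q$ gives
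\[
V(q)-V(y)\geq\frac{3K}2|\xi_0|^2,\qquad\xi_0\cdot\nabla V(q)\geq V(q)-V(y)-\frac K2|\xi_0|^2\geq\frac23\big(V(q)-V(y)\big).
\]
By~\eqref{eq:PL}, $V(y)\leq C(1+|\xi_0|^2)$. Therefore
\[
V(q)\leq C\big(1+V(q)-V(y)\big)\leq C+\frac{3C}2\,\xi_0\cdot\nabla V(q),
\]
which is~\eqref{eq:virial} with $\xi$ a multiple of~$\xi_0$.
\end{proof}

%------------------------------------------------------------------
\end{document}
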